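# Evolution by Meetings of $d+1$ Players in Monotone and Potential Nonatomic Games with $d$ Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonatomic aggregative games with player-specific compact convex action sets and nonsmooth convex Lipschitz costs. The aggregate action is subject to a $d$-dimensional convex constraint that satisfies a constraint qualification. We study mean dynamics in which players revise their actions in random groups of $k$, no multiplier is kept, and the constraint holds in every round. For $k\le d$, there is a game in which all such dynamics fail. For $k\ge d+1$, we prove that if the population can save $\Delta$ per player by a feasible deviation, then a random group can save on average at least a constant times $\Delta\min\{1,k\Delta\}^d$. This order is optimal. It follows that greedy meetings converge to the set of variational Wardrop equilibria in potential games. If the potential is convex, they minimize it within $\varepsilon$ after $\Theta(\log(1/\varepsilon)+(k\varepsilon)^{-d})$ meetings per player in the worst case. We then treat monotone games without a potential, using a rule for $d+1$ players in which moves are weighted by determinants. From an interior profile, its weighted time averages converge weakly to the set of equilibria. A perturbed version reaches an $\varepsilon$-equilibrium in $\tilde O(\varepsilon^{-2d-4})$ rounds and stays there.

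## 1 Introduction

This paper asks how many players must act together for a large heterogeneous population to find an equilibrium under coupling constraints, without violating them on the way. With $d$ constraints the answer is $d+1$, both for potential games and for monotone games.

**Background.** In a nonatomic aggregative game, the cost of a player depends on her action and on the mean action of a continuum of players. In applications to traffic or electricity, this mean is restricted by capacity, ramping or balance constraints. Jacquot and Wan [1, 2] formulated such games with infinitely many classes of players and proposed the variational Wardrop equilibrium (VWE) as their solution. They proved that it exists in monotone games. Under strong monotonicity conditions, they approximated it by equilibria of finite-player games.

Without coupling constraints, Wardrop equilibrium has a behavioral foundation. No player gains by leaving it, and simple revision rules lead to it in potential games [3] and in monotone games [4].

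**Motivation.** Both parts of this foundation are missing for the VWE, as [1] points out.

Firstly, a VWE is defined by deviations of the entire population. A single player does not affect the constraint, so the definition does not say which actual deviations it excludes.

Secondly, the conclusion of [1] leaves open the construction of evolutionary dynamics and names two obstacles. Independent revisions can break the constraint, and a feasible collective move need not be a sum of feasible individual moves.

We replace the single reviser by a small random group. Its members know their own data, the constraint and the current aggregate. Nobody selects the group, and nothing is carried between rounds except the actions.

**Main results.** All results assume Lipschitz costs that are convex in the player's action, and a constraint qualification (Assumptions 1–3). They concern the mean dynamics of an infinite population.

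Theorem 3.1 bounds the expected saving of a random group from below in terms of the saving available to the population. It needs no monotonicity, and its order is optimal in both the saving and the group size. In particular, a feasible profile is a VWE if and only if almost no group of $d+1$ players can lower its total cost by an admissible move. Groups of $d$ players do not suffice in general, whatever rule they follow (Proposition 2.2).

Theorem 4.1 treats potential games. Groups that minimize their total cost drive the population to equilibrium from any feasible state. For convex potentials, we determine the worst-case number of meetings per player up to a constant factor.

Theorem 5.1 treats monotone games. There the analysis requires the population to move as though everybody faced the same shadow price, whereas each group sees only its own members. We show that a determinant weighting removes this sampling bias exactly, with only $d+1$ members. From an interior profile, weighted time averages then converge weakly to the set of VWE. With a barrier perturbation of the costs, the current state becomes and remains an approximate equilibrium, in a time that is polynomial for fixed $d$.

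**Related work.** Zusai [5] studies evolutionary dynamics with arbitrary type distributions and no coupling constraint. For constrained games, the primal-dual dynamics of [6] add a population of multipliers and meet the constraint only in the limit. The unilateral dynamics of [7] rest at every Nash equilibrium of the constrained game, variational or not. Sachs et al. [8] keep finitely many players feasible at all times. They prove convergence for a class of games whose unique equilibrium lies in the relative interior of the feasible set.

The idea that the size of an improving group is bounded in terms of the number of goods is classical for finite exchange economies [9, 10, 11]. It also underlies decomposition methods for linearly constrained optimization [12, 13, 14]. These methods minimize a function of finitely many variables. They either search for a good group or, for random groups, have guarantees that deteriorate as the number of variables grows. Our contributions are the sharp bound for a random group in an arbitrary population, the resulting rate, and convergence without a potential.

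The proof of Theorem 3.1 uses the fractional Helly theorem of Kalai [15] and Eckhoff [16]. That determinant weights remove the bias of subsampled linear systems is known from volume sampling and determinantal averaging [17, 18]. Bregman divergences are standard Lyapunov functions for monotone games [19], and random directions in a barrier's Dikin ellipsoid are used in [20].

**Structure.** Section 2 defines the games and the meetings. Section 3 estimates the gain of a random group. Sections 4 and 5 deal with potential and monotone games respectively. Section 6 concludes.

**Notations.** The Euclidean norm is $|\cdot|$, the relative interior of a convex set $K$ is $\operatorname{ri}K$, and $B^\tau$ is the transpose of $B$. Integrals are over $\Theta=[0,1]$ with Lebesgue measure. Statements about players hold for almost every player. We use the measurable maximum and selection theorems [21, Ch. 18] without further comment.

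## 2 Nonatomic Aggregative Games and Meetings

### 2.1 Games with coupling constraints

Each player $\theta\in\Theta$ has an action set $\mathcal X_\theta\subset\mathbb R^T$ and a cost $f_\theta(x_\theta,X)$. A *profile* is a measurable selection $x_\theta\in\mathcal X_\theta$, and $X=\int x_\theta\,d\theta$ is its *aggregate*. The profile is *feasible* if
$$BX\in A,$$
where $B$ is a $d\times T$ matrix, $d\ge1$, and $A\subset\mathbb R^d$ is compact and convex. The setting of [1] corresponds to $B=I$ and $d=T$. The set $A$ may be a single point. The bounds equal to $1$ below only fix the units.

**Assumption 1 (Action sets).** The correspondence $\theta\mapsto\mathcal X_\theta$ has a measurable graph and nonempty compact convex values, contained in a compact convex set $\mathcal M$. The sets $\mathcal X_\theta$ and $A$ have diameter at most $1$, and $B$ has operator norm at most $1$.

**Assumption 2 (Costs).** The cost $f_\theta(x,X)$ is defined for $x$ in a convex neighborhood of $\mathcal M$ and $X\in\mathcal M$. It is bounded, measurable in $\theta$, convex in $x$, and $1$-Lipschitz in each of $x$ and $X$.

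**Assumption 3 (Constraint qualification).** There is $r\in(0,1]$ such that every vector of $\mathbb R^d$ of norm at most $r$ equals $B\int u-Z$ for some profile $u$ and some $Z\in A$.

Assumption 3 follows from Slater's condition. It also covers equality constraints whose right-hand side is interior to the attainable set. Assumptions 1–3 are in force throughout.

For a profile $x$, let $H(x)$ be the set of measurable maps $g$ with $g_\theta\in\partial_1f_\theta(x_\theta,X)$, the subdifferential in the first variable.

**Definition 2.1 (VWE and monotone games, [1]).** A feasible profile $x$ is a *VWE* if some $g\in H(x)$ satisfies $\int\langle g_\theta,y_\theta-x_\theta\rangle\ge0$ for all feasible $y$. The game is *monotone with modulus* $\alpha\ge0$ if
$$\int\langle g_\theta-h_\theta,x_\theta-y_\theta\rangle\ge\alpha\int|x_\theta-y_\theta|^2$$
for all feasible $x,y$ and all $g\in H(x)$, $h\in H(y)$.

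### 2.2 Population states

Random meetings lead identical players to different actions, so we work with distributions.

**Definition 2.2 (State and gap).** A *state* $\mu$ is the law of a pair $(\theta,x)$ with $\theta$ uniform on $\Theta$ and $x\in\mathcal X_\theta$. Its aggregate is $X=\mathbb E x$, and its *mean profile* is $\bar x_\theta=\mathbb E[x\mid\theta]$. The state is feasible if $BX\in A$. Its *gap* is then
$$\operatorname{Gap}(\mu)=\mathbb E f_\theta(x,X)-\min_{y\text{ feasible}}\int f_\theta(y_\theta,X).$$

Profiles are special states. By Jensen's inequality, $0\le\operatorname{Gap}(\bar x)\le\operatorname{Gap}(\mu)\le1$. We call a feasible state with gap at most $\varepsilon$ an *$\varepsilon$-equilibrium*.

**Proposition 2.1 (Gap and VWE).**
(1) A feasible profile is a VWE if and only if its gap is zero.
(2) If $\operatorname{Gap}(\mu_n)\to0$, then every weak accumulation point in $L^2$ of the mean profiles is a VWE.

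*Proof.* (1) A VWE has zero gap by the subgradient inequality. Conversely, let $\operatorname{Gap}(x)=0$. The set of profiles is convex and weakly compact, so the minimax theorem gives
$$0=\inf_{p\in\mathbb R^d}\ \max_{y,\ Z\in A}\Big\{\int\big(f_\theta(x_\theta,X)-f_\theta(y_\theta,X)\big)-\big\langle p,B\textstyle\int y-Z\big\rangle\Big\}.$$
The maximum is continuous in $p$, and it is at least $r|p|-1$ by Assumption 3. Hence the infimum is attained at some $p$. For this $p$, the pair $(x,BX)$ is a maximizer. Thus $BX$ maximizes $\langle p,\cdot\rangle$ on $A$, and $x_\theta$ minimizes $f_\theta(\cdot,X)+\langle p,B\,\cdot\rangle$ on $\mathcal X_\theta$.

Select $g\in H(x)$ with $\langle g_\theta+B^\tau p,u-x_\theta\rangle\ge0$ for all $u\in\mathcal X_\theta$. For feasible $y$ we get $\int\langle g_\theta,y_\theta-x_\theta\rangle\ge\langle p,BX-B\int y\rangle\ge0$.

(2) Weak convergence of profiles implies convergence of their aggregates. For fixed $X$, the map $x\mapsto\int f_\theta(x_\theta,X)$ is weakly lower semicontinuous, and it is Lipschitz in $X$ uniformly in $x$. So the gap is weakly lower semicontinuous on feasible profiles, and (1) applies. ∎

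### 2.3 Meeting dynamics

Let $\mu$ be a feasible state with aggregate $X$. A *group* consists of $k$ independent draws $(\theta_i,x_i)$ from $\mu$.

**Definition 2.3 (Admissible move).** A move of the group to actions $y_i\in\mathcal X_{\theta_i}$ is *admissible* if
$$BX+\frac1k\sum_iB(y_i-x_i)\in A. \tag{1}$$

In words, the constraint would still hold if the whole population changed its mean action as the group does. When $A$ is a point, the group must preserve its own total $\sum_iBx_i$.

**Definition 2.4 (Meeting dynamics).** A *rule* assigns an admissible move to each group and aggregate. It is measurable, and it may be random and depend on the round. Given $\mu_n$, let $\mu_n'$ be the law of $(\theta_i,y_i)$ for a uniformly chosen member $i$ of a group. If a fraction $\pi_n\in(0,1]$ of the players meet in round $n$, the next state is
$$\mu_{n+1}=(1-\pi_n)\mu_n+\pi_n\mu_n'.$$
The number of meetings per player before round $n$ is $t_n=\sum_{j<n}\pi_j$.

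Taking expectations in (1) shows that $\mu_n'$ is feasible. Therefore every meeting dynamics that starts at a feasible state satisfies the constraint in every round.

The examples below are written in convenient units. Rescaling them to fit Assumptions 1–2 changes actions and costs by factors that depend only on $d$.

**Proposition 2.2 (Groups of $d$ players do not suffice).** For each $d$, there are a monotone game with costs independent of $X$ and a feasible profile with positive gap, from which every meeting dynamics with $k\le d$ keeps the gap constant.

*Proof.* Take $T=d$, $B=I$ and $A=\{0\}$, with $d+1$ classes of equal mass. Every player chooses a level $s\in[0,1]$. A *buyer* plays $s(1,\dots,1)$ at cost $-s$. A *seller of good $j$* plays $-se_j$ at cost $0$. Start with all levels equal to $1/2$. This profile is feasible, and Assumption 3 holds.

Any $d$ of the $d+1$ directions are linearly independent. An admissible move of at most $d$ players therefore preserves the total level of each class within the group. The mean level of the buyers stays at $1/2$, although it is feasible for everybody to play level $1$. The gap is always $1/(2d+2)$. ∎

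## 3 The Gain of a Random Group

**Definition 3.1 (Expected gain).** For a feasible state $\mu$, let
$$G_k(\mu)=\mathbb E\max_{y\text{ admissible}}\frac1k\sum_i\big(f_{\theta_i}(x_i,X)-f_{\theta_i}(y_i,X)\big).$$

Adding the costs presumes that members can compensate each other. The definition of a VWE adds costs across players in the same way.

**Theorem 3.1 (Gain of a random group).** There is $\sigma_d\in(0,1)$, depending only on $d$, with the following property. Under Assumptions 1–3, for every $k\ge d+1$ and every feasible state $\mu$ with gap $\Delta$,
$$\sigma_d\,\Delta\min\{1,rk\Delta\}^d\le G_k(\mu)\le\Delta. \tag{2}$$
In particular, a feasible profile $x$ is a VWE if and only if $G_{d+1}(x)=0$.

The proof uses two lemmas. The first one expresses gains through the regret of a player at a shadow price $p\in\mathbb R^d$. For $(\theta,x)$ drawn from $\mu$, set
$$\rho(p)=\max_{y\in\mathcal X_\theta,\ Z\in A}\big\{f_\theta(x,X)-f_\theta(y,X)-\langle p,B(y-x)+BX-Z\rangle\big\}.$$

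**Lemma 3.1.** The random function $\rho$ is convex, and for all $p$,
$$0\le\rho(p)\le1+2|p|,\qquad \mathbb E\rho(p)\ge\max\{\Delta,\ r|p|-1\}.$$
Moreover, $G_k(\mu)=\frac1k\,\mathbb E\inf_p\sum_{i=1}^k\rho_i(p)$, where the $\rho_i$ are independent copies of $\rho$.

*Proof.* The function $\rho$ is a maximum of affine functions. The choice $(y,Z)=(x,BX)$ shows that $\rho\ge0$, and the upper bound follows from Assumptions 1–2. For every profile $u$ and $Z\in A$,
$$\mathbb E\rho(p)\ge\mathbb Ef_\theta(x,X)-\int f_\theta(u_\theta,X)-\big\langle p,B\textstyle\int u-Z\big\rangle.$$
Taking $u$ feasible and $Z=B\int u$ gives the bound $\Delta$. For $p\neq0$, taking $B\int u-Z=-rp/|p|$ gives the bound $r|p|-1$.

Finally, (1) says that its left-hand side equals $\frac1k\sum_iZ_i$ for some $Z_i\in A$. Dualize this equality and apply the minimax theorem on the compact convex set of all $(y_i,Z_i)_i$. ∎

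We use the optimal fractional Helly theorem [15, 16] in the following form. *If a fraction at least $a>0$ of the $(d+1)$-element subfamilies of a finite family of convex sets in $\mathbb R^d$ have a common point, then some point belongs to a fraction at least $1-(1-a)^{1/(d+1)}$ of the sets.* Random thresholds turn this into an inequality for functions.

**Lemma 3.2 (A Helly inequality for functions).** Let $\varphi$ be drawn uniformly from a finite list of functions $\mathbb R^d\to[0,1]$ with convex sublevel sets. Suppose that $\mathbb E\varphi(p)\ge m\geq0$ for all $p$. Then, for $k=(d+1)\ell$ independent copies of $\varphi$,
$$\mathbb E\inf_p\sum_{i=1}^k\varphi_i(p)\ge\big(1-(1-m)^\ell\big)^{d+1}. \tag{3}$$

*Proof.* Fix an integer $q$. Let $U_i$ be independent and uniform on $\{0,\frac1q,\dots,\frac{q-1}q\}$, and consider the convex sets $S_i=\{p:\varphi_i(p)\le U_i\}$. For each $p$,
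$$\varphi_i(p)\le\mathbb P(p\notin S_i\mid\varphi_i)\le\varphi_i(p)+1/q.$$
The set $S=S_1\cap\dots\cap S_\ell$ is uniformly distributed on a finite list, and $\mathbb P(p\in S)\le(1-m)^\ell$ for every $p$. Let $a=\mathbb P(S_1\cap\dots\cap S_k\ne\emptyset)$. This is the probability that $d+1$ independent copies of $S$ intersect.

Repeat the list $n$ times, and replace its empty members by distinct singletons. As $n\to\infty$, the fraction of intersecting $(d+1)$-element subfamilies is at least $a-o(1)$. No point belongs to more than a fraction $(1-m)^\ell+o(1)$ of the sets. The fractional Helly theorem therefore gives
$$1-a\ge\big(1-(1-m)^\ell\big)^{d+1}.$$

Now condition on the $\varphi_i$ and take any $p$. If the $S_i$ have no common point, one of them misses $p$. This has conditional probability at most $\sum_i\varphi_i(p)+k/q$. Hence $1-a\le\mathbb E\inf_p\sum_i\varphi_i(p)+k/q$. Let $q\to\infty$. ∎

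*Proof of Theorem 3.1.* Let $\mu'$ be the state produced by optimal moves. Its mean profile is feasible, so Jensen's inequality gives $G_k(\mu)\le\Delta$. For the lower bound, assume $\Delta>0$.

*Truncation.* Set
$$\varphi=\min\{1,r\rho/5\},\qquad m=\frac{r\Delta}5,\qquad \lambda(p)=\min\Big\{\frac r5,\frac2{5|p|}\Big\}.$$
Since $r\le1$, we have $\lambda(p)(1+2|p|)\le1$, and so $\varphi(p)\ge\lambda(p)\rho(p)$. Furthermore $\lambda(p)\,\mathbb E\rho(p)\ge m$ for all $p$. For $|p|\le2/r$ this follows from $\mathbb E\rho\ge\Delta$. For $|p|>2/r$ it follows from $\mathbb E\rho(p)\ge r|p|/2$ and $\Delta\le1$.

*Reduction to a finite list.* Draw independent copies $\rho^1,\rho^2,\dots$ of $\rho$. Each $\rho^j(p)$ is the value at $(1,p)$ of the support function of a subset of a fixed ball of $\mathbb R^{d+1}$. These support functions are uniformly Lipschitz, so the law of large numbers holds uniformly on the unit sphere. Almost surely,
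$$\sup_p\frac1{1+|p|}\Big|\frac1n\sum_{j\le n}\rho^j(p)-\mathbb E\rho(p)\Big|\to0.$$
It follows that $\inf_p\frac1n\sum_{j\le n}\varphi^j(p)\ge m-o(1)$. Apply Lemma 3.2 to the list $\varphi^1,\dots,\varphi^n$, take expectations, and let $n\to\infty$. The probability that two of the $k$ sampled indices coincide tends to zero. So (3) holds for $\varphi$ itself, and Lemma 3.1 gives
$$G_{(d+1)\ell}(\mu)\ge\frac5{r(d+1)\ell}\big(1-(1-m)^\ell\big)^{d+1}. \tag{4}$$

*Choice of $\ell$.* Let $\ell=\min\{\lfloor k/(d+1)\rfloor,\lfloor1/m\rfloor\}$. Then
$$\frac{\min\{1,rk\Delta\}}{10(d+1)}\le\ell m\le1,\qquad 1-(1-m)^\ell\ge\frac{\ell m}2.$$
At least half of a group of $k$ players can be divided into subgroups of size $(d+1)\ell$. The infimum of a sum is at least the sum of the infima, and $\rho\ge0$. With (4), this yields
$$G_k(\mu)\ge\tfrac12G_{(d+1)\ell}(\mu)\ge\frac{\Delta(\ell m)^d}{2^{d+2}(d+1)},$$
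which proves (2). The last assertion follows from Proposition 2.1. ∎

**Example 3.1 (The order in (2) is optimal).** Modify the game of Proposition 2.2 as follows. Each of the $d+1$ classes has mass $m\le1/(2d+2)$. The remaining players are *bystanders*, with action set $[-1,1]^d$ and cost $2\|x\|_1$. Assumption 3 holds with $r=1/2$ for every $m$. The zero profile is feasible and has gap $m$.

Let $\mu$ be a feasible state in which all bystanders play $0$. We claim that optimal moves leave them at $0$, and that
$$G_k(\mu)\le m(km)^d. \tag{5}$$

Consider an admissible move that raises the total level of the buyers by $s$ and gives the bystanders the total action $u$. It raises the total level of the sellers of good $j$ by $s+u_j$. Hence it is also admissible to keep the bystanders at $0$ and to raise the total level of every class by $\max\{0,s-\|u\|_\infty\}$. Compared with the original move, this costs the buyers at most $\|u\|_\infty$. It saves the bystanders strictly more, unless they all remained at $0$ in the original move. This proves the first claim.

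Consequently, a group gains only if it contains a seller of every good, and it then gains at most $1$ per buyer. The partners of a given buyer include all $d$ kinds of sellers with probability at most $(km)^d$. This proves (5). At the zero profile we obtain $G_k\le\Delta\min\{1,k\Delta\}^d$.

## 4 Potential Games: Greedy Meetings

**Definition 4.1 (Potential game).** The game is a *potential game* if
$$f_\theta(x,X)=\langle x,c(X)\rangle-u_\theta(x),$$
where $c=\nabla W$ is $\Lambda$-Lipschitz on $\mathcal M$. The potential of a state is $\Phi(\mu)=W(X)-\mathbb E u_\theta(x)$. We write $\Phi^*$ for its minimum over feasible states.

A meeting dynamics is *greedy* if each group chooses an admissible move that minimizes $\sum_if_{\theta_i}(y_i,X)$. Ties may be broken arbitrarily.

**Theorem 4.1 (Convergence of greedy meetings).** Under Assumptions 1–3, consider a greedy dynamics with $k\ge d+1$ in a potential game, started at any feasible state.

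(1) If $\sum\pi_n=\infty$ and $\sum\pi_n^2<\infty$, then $\operatorname{Gap}(\mu_n)\to0$. Convexity of $W$ is not required.

(2) Let $W$ be convex and $\varepsilon\in(0,1)$. Set $\psi(s)=\sigma_ds\min\{1,rks\}^d$, and let $\pi_n=\pi$ with $\Lambda\pi\le\psi(\varepsilon/2)$. Then $\Phi(\mu_n)-\Phi^*\le\varepsilon$ whenever
$$t_n\ge C_d\big(\log(2/\varepsilon)+(rk\varepsilon)^{-d}\big),$$
where $C_d$ depends only on $d$.

(3) This bound is optimal. There is $\sigma_d'>0$ such that, for all $k$ and all $\varepsilon\in(0,\sigma_d']$, some game with $W=0$ and $r\ge\sigma_d'$ has an initial state with the following property. For every greedy dynamics with $\pi_n\le1/2$, the inequality $\Phi(\mu_n)-\Phi^*\le\varepsilon$ implies
$$t_n\ge\sigma_d'\big(\log(1/\varepsilon)+(k\varepsilon)^{-d}\big).$$

*Proof.* The aggregate moves by at most $\pi_n$ in round $n$. Since $c$ is $\Lambda$-Lipschitz, Theorem 3.1 gives
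$$\Phi(\mu_{n+1})\le\Phi(\mu_n)-\pi_nG_k(\mu_n)+\tfrac\Lambda2\pi_n^2\le\Phi(\mu_n)-\pi_n\psi(\operatorname{Gap}(\mu_n))+\tfrac\Lambda2\pi_n^2. \tag{6}$$

(1) By (6), the series $\sum\pi_n\psi(\operatorname{Gap}(\mu_n))$ converges. By Assumptions 1–2, the gap changes by at most $3\pi_n$ in round $n$. If $\operatorname{Gap}(\mu_n)\ge2s>0$, the gap is therefore at least $s$ in all rounds $j\ge n$ with $t_j-t_n\le s/3$. These rounds contribute at least $s\psi(s)/3$ to the tail of the series. This is possible for only finitely many $n$.

(2) Let $e_n=\Phi(\mu_n)-\Phi^*$. By Jensen's inequality, $\Phi^*$ is attained at a profile. Convexity of $W$ then gives $e_n\le\operatorname{Gap}(\mu_n)\le1$.

If $e_n\ge\varepsilon/2$, then (6) gives $e_{n+1}\le e_n-\pi\psi(e_n)/2$. If $e_n<\varepsilon/2$, it gives $e_{n+1}\le\varepsilon$. So once $e_n\le\varepsilon$, this remains true. The rounds with $e_n\in(s,2s]$, where $s\ge\varepsilon$, account for at most $1+2s/\psi(s)$ meetings per player. Also,
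$$s/\psi(s)\le\sigma_d^{-1}\big(1+(rks)^{-d}\big).$$
Sum over the values $s=2^j\varepsilon<1$, $j\ge0$.

(3) Use Example 3.1, started at the zero profile. There $e_n=\operatorname{Gap}(\mu_n)$ and $e_{n+1}=e_n-\pi_nG_k(\mu_n)$. The bystanders never move, so (5) gives $e_n\ge m-t_nm(km)^d$. For $m=2\varepsilon$, reaching $e_n\le\varepsilon$ requires $t_n\ge\frac12(2k\varepsilon)^{-d}$.

For $m=1/(2d+2)$, the upper bound in (2) gives $e_{n+1}\ge(1-\pi_n)e_n$, so $e_n\ge m\exp(-2t_n)$. Take the game that gives the larger bound, and rescale the units. ∎

## 5 Monotone Games: Determinantal Meetings

Without a potential, the savings of successive rounds no longer add up to the decrease of a single function. We construct a rule that instead controls a divergence from the equilibrium. In this section $k=d+1$, $\pi_n=1$ and $m=T+d$.

### 5.1 The rule

Set $K_\theta=\mathcal X_\theta\times A$ and $\hat B(x,Z)=Bx-Z$. In a feasible state or profile with aggregate $X$, the *extended action* of a player is $\hat x=(x,BX)\in K_\theta$. Note that
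$$\mathbb E\,\hat B\hat x=0. \tag{7}$$

Fix a self-concordant barrier on each $\operatorname{ri}\mathcal X_\theta$, measurably in $\theta$, and one on $\operatorname{ri}A$. On a single point the barrier is zero. Let $b_\theta$ be their sum, which is a barrier on $\operatorname{ri}K_\theta$. Let $\nu\ge1$ bound its parameter for all $\theta$. Entropic barriers provide such a choice with $\nu=T+d$ for arbitrary convex sets [22, 23].

Derivatives are taken along the direction space of $K_\theta$. For $v$ in that space, write $\|v\|_{\hat x}^2=\langle\nabla^2b_\theta(\hat x)v,v\rangle$. Let $M_\theta(\hat x)$ be the inverse Hessian, extended by zero to the orthogonal complement in $\mathbb R^m$. Finally, fix a measurable selection $g(\theta,x,X)\in\partial_1f_\theta(x,X)$.

**Definition 5.1 (Determinantal rule).** The parameters are a step size $0<\gamma\le1/(4k)$ and a perturbation $0\le\eta\le1/(2\nu)$. The members $i=0,\dots,d$ of a group proceed as follows.

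(i) Each member independently draws $U_i$ uniformly from the unit sphere of $\mathbb R^m$. She proposes the direction
$$\hat\xi_i=(\xi_i,\zeta_i)=M_{\theta_i}(\hat x_i)^{1/2}U_i.$$

(ii) She reports its effect on the constraint and its marginal cost:
$$a_i=\hat B\hat\xi_i\in\mathbb R^d,\qquad \phi_i=\langle g(\theta_i,x_i,X),\xi_i\rangle+\eta\langle\nabla b_{\theta_i}(\hat x_i),\hat\xi_i\rangle.$$

(iii) The group computes $\kappa_i=(-1)^i\det(a_j)_{j\ne i}$ and $w=\sum_i\kappa_i\phi_i$. It moves to
$$y_i=x_i-\gamma w\kappa_i\xi_i.$$

The cofactors satisfy $\sum_i\kappa_ia_i=0$, so they balance the proposals. The group follows the balanced direction downhill, in proportion to the marginal saving. For $\eta=0$, the change in its total cost, linearized with the chosen subgradients, is $-\gamma w^2\le0$.

**Definition 5.2 (Interior profile).** A feasible profile $x$ is *$\delta$-interior*, for $\delta>0$, if $\hat x_\theta+\delta(K_\theta-K_\theta)\subset K_\theta$ for almost all $\theta$.

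**Remark 5.1.** Interior profiles exist. The centroid of $K_\theta$ satisfies the inclusion with $\delta=1/(m+1)$. Mix the centroids, with a small weight, with a pair $(u,Z)$ given by Assumption 3, so as to restore (7). Moreover, if $x$ is $\delta$-interior and $y$ is feasible, then $sx+(1-s)y$ is $s\delta$-interior for $s\in(0,1]$. So every feasible profile is a uniform limit of interior ones.

### 5.2 Convergence

Let $\mathbb E_n$ denote expectation in round $n$, and let $\bar x^n$ be the mean profile of $\mu_n$. Set
$$\omega_n=\mathbb E_n\kappa_0^2,\qquad\tau_n=\sum_{j<n}\gamma_j\omega_j.$$
These weights enter only the statement and the analysis. The players do not use them.

**Theorem 5.1 (Convergence of determinantal meetings).** Under Assumptions 1–3, let the game be monotone with modulus $\alpha\ge0$. Start the determinantal dynamics at a $\delta$-interior profile $x^0$. Then all moves are admissible, and the following hold.

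(1) Let $\eta=0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Then $\tau_n\to\infty$, and every weak accumulation point of the averages
$$\frac1{\tau_n}\sum_{j<n}\gamma_j\omega_j\bar x^j$$
is a VWE. If $\alpha>0$ and $x^*$ is the VWE, then $\tau_n^{-1}\sum_{j<n}\gamma_j\omega_j\,\mathbb E_j|x-x^*_\theta|^2\to0$.

(2) Let $0<\eta\le1/(2\nu)$ and $\gamma_n=\eta^3/(16k^2m)$. Then
$$\operatorname{Gap}(\mu_n)\le(\nu+9)\eta\qquad\text{for all }n\ge C\eta^{-(2d+4)}\log^{2d+1}(1/\eta),$$
where $C$ depends only on $T,d,r,\nu$ and $\delta$.

We prepare the proof with five lemmas. Let $b$ be a self-concordant barrier with parameter $\nu$ for a compact convex set $K$. For $x,y\in\operatorname{ri}K$, define
$$D(y,x)=b(y)-b(x)-\langle\nabla b(x),y-x\rangle,\qquad R(x)=1+\max_{u\in K}\|u-x\|_x.$$
The following facts are standard [24, Sections 4.1–4.2].

- **(B1)** If $s=\|v\|_x<1$, then $x+v\in\operatorname{ri}K$ and $(1-s)^2\nabla^2b(x)\preceq\nabla^2b(x+v)\preceq(1-s)^{-2}\nabla^2b(x)$.
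- **(B2)** If $s=\|y-x\|_x$, then $D(y,x)\ge s-\log(1+s)$ and $\langle\nabla b(y)-\nabla b(x),y-x\rangle\ge s^2/(1+s)$. In particular, $s\le1+2D(y,x)$.
- **(B3)** $|\langle\nabla b(x),v\rangle|\le\sqrt\nu\,\|v\|_x$, and $\langle\nabla b(x),u-x\rangle\le\nu$ for all $u\in K$.

**Lemma 5.1 (Barrier estimates).** For $x,y\in\operatorname{ri}K$:

(1) if $\|v\|_x\le1/2$, then
$$D(y,x+v)\le D(y,x)+\langle\nabla^2b(x)v,x-y\rangle+4\|v\|_x^2\big(1+D(y,x)\big);$$

(2) $R(x)\le2\nu+3+\max_{u\in K}\langle\nabla b(x),x-u\rangle$;

(3) $R(x)\le C_\nu R(y)\big(1+D(y,x)\big)$, where $C_\nu$ depends only on $\nu$;

(4) $b(y)-b(x)\le\nu\log(1+R(y))$.

*Proof.* (1) Let $s=\|v\|_x$ and $Q=\int_0^1\nabla^2b(x+tv)\,dt$. By (B1), $(1-2s)\nabla^2b(x)\preceq Q\preceq(1+2s)\nabla^2b(x)$. The definition of $D$ gives
$$D(y,x+v)-D(y,x)=\langle Qv,x-y\rangle+D(x,x+v).$$
The first term is at most $\langle\nabla^2b(x)v,x-y\rangle+2s^2\|x-y\|_x$. The second is at most $\langle Qv,v\rangle\le2s^2$. Conclude with (B2).

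(2) Let $u'=(x+u)/2$ and $s=\|u-x\|_x/2$. Since $u'-x=u-u'$, facts (B2) and (B3) give
$$s-1\le\frac{s^2}{1+s}\le\nu+\tfrac12\langle\nabla b(x),x-u\rangle.$$

(3) Let $\Gamma=\langle\nabla b(x),x-y\rangle$, which is at most $\sqrt\nu(1+2D(y,x))$. For $u\in K$, the point $y+(y-u)/R(y)$ belongs to $K$ by (B1). Applying (B3) to it gives $\langle\nabla b(x),y-u\rangle\le R(y)(\nu+\Gamma)$. Add $\Gamma$ and use (2).

(4) The point $u=y+(y-x)/R(y)$ belongs to $K$. By (B3), the derivative of $t\mapsto b(x+t(u-x))$ is at most $\nu/(1-t)$. Integrate from $0$ to $R(y)/(1+R(y))$. ∎

From now on, $D$ and $R$ refer to the barrier $b_\theta$ of the player concerned. For a $\delta$-interior profile $y$, (B3) and Lemma 5.1(2) give
$$\max_{\hat u\in K_\theta}\langle\nabla b_\theta(\hat y_\theta),\hat y_\theta-\hat u\rangle\le\nu/\delta,\qquad R(\hat y_\theta)\le2\nu+3+\nu/\delta. \tag{8}$$

The next lemma is the central step. Up to the scalar factor $\omega_n$, the meetings change the divergence as a step projected on the constraint of the whole population would.

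**Lemma 5.2 (Absence of bias).** The moves are admissible, extended actions stay in $\operatorname{ri}K_\theta$, and $\omega_n\le1$. Let $y$ be a feasible profile with $\hat y_\theta\in\operatorname{ri}K_\theta$, and set $V_n=\mathbb E_nD(\hat y_\theta,\hat x)$. If $V_n<\infty$, then
$$V_{n+1}\le V_n-\frac{\gamma_n\omega_n}m\,J_n+8k^2\gamma_n^2\omega_n(1+V_n), \tag{9}$$
where
$$J_n=\mathbb E_n\big[\langle g(\theta,x,X),x-y_\theta\rangle+\eta\langle\nabla b_\theta(\hat x),\hat x-\hat y_\theta\rangle\big].$$

*Proof.* We omit the index $n$.

*Admissibility.* We have $\|\hat\xi_i\|_{\hat x_i}\le1$, so $\hat x_i\pm\hat\xi_i\in K_{\theta_i}$ and $|\xi_i|,|\zeta_i|\le1/2$. Hence $|a_i|\le1$, and $|\phi_i|\le1$ by (B3). Hadamard's inequality gives $|\kappa_i|\le1$, so $|w|\le k$ and $\omega\le1$. Put $\hat v_i=(v_i,z_i)=-\gamma w\kappa_i\hat\xi_i$. Then
$$\|\hat v_i\|_{\hat x_i}\le\gamma k|\kappa_i|\le1/4, \tag{10}$$
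so $x_i+v_i\in\operatorname{ri}\mathcal X_{\theta_i}$ and $BX+z_i\in\operatorname{ri}A$. The identity $\sum_i\kappa_ia_i=0$ gives $\sum_iBv_i=\sum_iz_i$. This proves (1).

*Second-order term.* The rule is symmetric in the members, so $BX$ changes by $\mathbb Ez_0$. The extended action of member $0$ therefore changes by $v'=(v_0,\mathbb Ez_0)$. The Hessian of $b_\theta$ is block diagonal, and its second block is the same for all players. Also, $\kappa_0$ is independent of $(\theta_0,x_0)$. So (10) and Jensen's inequality give
$$\|v'\|_{\hat x_0}\le1/2,\qquad\mathbb E\big[\|v'\|_{\hat x_0}^2\mid\theta_0,x_0\big]\le2k^2\gamma^2\omega.$$
Apply Lemma 5.1(1) to $v'$ and take expectations. Its last term contributes at most the last term of (9).

*First-order term.* Set
$$\chi_i=\langle\nabla^2b_{\theta_i}(\hat x_i)(\hat x_i-\hat y_{\theta_i}),\hat\xi_i\rangle,$$
which is integrable by (B2). The second block of $\nabla^2b_\theta(\hat x)(\hat x-\hat y_\theta)$ is deterministic. We may therefore replace $v'$ by $\hat v_0$ in the expected first-order term, which becomes $-\gamma\,\mathbb E[w\kappa_0\chi_0]$.

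Given $(\theta_0,x_0)$, the second moment matrix of $\hat\xi_0$ is $M_{\theta_0}(\hat x_0)/m$. Using (7) for both the state and $y$, we obtain
$$\mathbb E[\phi_0\chi_0]=\frac Jm,\qquad\mathbb E[a_0\chi_0]=\frac1m\,\mathbb E\,\hat B(\hat x-\hat y_\theta)=0. \tag{11}$$

For $q$ independent copies $(P_i,Q_i)$ of a pair $(P,Q)$ of vectors in $\mathbb R^q$, with $P$ bounded and $Q$ integrable, expansion over permutations gives the classical identity
$$\mathbb E\big[\det(P_i)_i\,\det(Q_i)_i\big]=q!\,\det\mathbb E[PQ^\tau].$$
With $q=d$, it shows that $\omega=d!\det\mathbb E[a_0a_0^\tau]$.

Next take $q=d+1$, $P_i=(\phi_i,a_i)$ and $Q_i=(\chi_i,a_i)$. The two determinants are $w$ and $\sum_i\kappa_i\chi_i$. By (11), the first column of $\mathbb E[PQ^\tau]$ is $(J/m,0,\dots,0)$. Thus
$$\mathbb E\Big[w\sum_i\kappa_i\chi_i\Big]=(d+1)!\,\frac Jm\,\det\mathbb E[a_0a_0^\tau]=(d+1)\frac{\omega J}m.$$
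By symmetry, $\mathbb E[w\kappa_0\chi_0]=\omega J/m$. This proves (9). ∎

The factor $\omega_n$ can be small when players are close to the boundaries of their action sets. The constraint qualification limits this slowdown.

**Lemma 5.3 (Speed).** If $\bar R=\mathbb E_nR(\hat x)$ is finite, then $\omega_n\ge\big(r^4/(64m\bar R^2)\big)^d$.

*Proof.* Let $p$ be a unit vector. Choose $\hat u_\theta=(u_\theta,Z)$ with $B\int u-Z=rp$. By (7),
$$\mathbb E_n\langle p,\hat B(\hat u_\theta-\hat x)\rangle=r.$$
The integrand is at most $2$. It is also at most $R(\hat x)S$, where $S=|M_\theta(\hat x)^{1/2}\hat B^\tau p|$. By Markov's inequality, $R(\hat x)>4\bar R/r$ has probability at most $r/4$. Hence $r\le r/2+(4\bar R/r)\,\mathbb E_nS$, and
$$\mathbb E_n\langle p,a_0\rangle^2=\frac{\mathbb E_nS^2}m\ge\frac{r^4}{64m\bar R^2}.$$
This bounds every eigenvalue of $\mathbb E_n[a_0a_0^\tau]$ from below. ∎

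**Lemma 5.4 (Monotonicity for states).** For every feasible state, every feasible profile $y$ and every $h\in H(y)$,
$$\mathbb E\langle g(\theta,x,X)-h_\theta,x-y_\theta\rangle\ge\alpha\,\mathbb E|x-y_\theta|^2.$$

*Proof.* Keep $X$ fixed, and set $F(\theta,u)=\langle g(\theta,u,X)-h_\theta,u-y_\theta\rangle-\alpha|u-y_\theta|^2$. By Lyapunov's convexity theorem, the set
$$\Sigma=\Big\{\int\big(u_\theta,F(\theta,u_\theta)\big):u\text{ a profile}\Big\}\subset\mathbb R^{T+1}$$
is convex. Write $x$ as a measurable function of $\theta$ and an independent uniform variable. Conditioning on this variable represents $(X,\mathbb EF(\theta,x))$ as the mean of a bounded random point of $\Sigma$. In finite dimension, this mean belongs to $\Sigma$.

So some profile $u$ has aggregate $X$ and satisfies $\int F(\theta,u_\theta)=\mathbb EF(\theta,x)$. This profile is feasible, and the integral is nonnegative by monotonicity. ∎

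**Lemma 5.5 (Perturbed equilibrium).** Let $0<\eta\le1/(2\nu)$. There are a feasible profile $y$ with $\hat y_\theta\in\operatorname{ri}K_\theta$, a selection $h\in H(y)$ and a vector $p$ such that
$$\langle h_\theta,u-y_\theta\rangle+\langle\eta\nabla b_\theta(\hat y_\theta)+\hat B^\tau p,\hat u-\hat y_\theta\rangle=0\quad\text{for all }\hat u=(u,Z)\in K_\theta. \tag{12}$$
Moreover, $\operatorname{Gap}(y)\le\nu\eta$ and $R(\hat y_\theta)\le2\nu+3+5/(r\eta)$.

*Proof.* For $Y\in\mathcal M$ and $|p|\le3/r$, let $\hat y_\theta=(y_\theta,Z')$ be the unique minimizer of
$$f_\theta(u,Y)+\langle p,\hat B\hat u\rangle+\eta b_\theta(\hat u)$$
on $\operatorname{ri}K_\theta$. It is continuous in $(Y,p)$, and $Z'$ does not depend on $\theta$. Its optimality condition is (12), for a measurable choice of $h_\theta\in\partial_1f_\theta(y_\theta,Y)$.

Let $e=B\int y-Z'$, and let $\Pi$ be the projection on the ball of radius $3/r$. By Brouwer's theorem, the map $(Y,p)\mapsto(\int y,\Pi(p+e))$ has a fixed point. At this point $\langle p,e\rangle\ge0$, and $e=0$ if $|p|<3/r$.

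If $p\ne0$, choose $\hat u_\theta$ with $\int\hat B\hat u_\theta=-rp/|p|$ and integrate (12). By (B3), this gives $r|p|\le1+\nu\eta\le2$. Hence $e=0$, so $y$ is feasible and $\hat y_\theta$ is its extended action.

For feasible $u$, integrating (12) and using (7) and (B3) gives $\int\langle h_\theta,y_\theta-u_\theta\rangle\le\nu\eta$. The subgradient inequality then bounds the gap. Finally, (12) gives
$$\eta\langle\nabla b_\theta(\hat y_\theta),\hat y_\theta-\hat u\rangle\le1+2|p|\le5/r,$$
and Lemma 5.1(2) bounds $R(\hat y_\theta)$. ∎

*Proof of Theorem 5.1.* Admissibility is part of Lemma 5.2. For any comparison profile $y$ as in that lemma, Lemma 5.1(4) and (8), applied to $x^0$, give
$$V_0\le\nu\int\log\big(1+R(\hat y_\theta)\big)+\nu/\delta. \tag{13}$$

(1) Let $y$ be an interior profile. In this part, $C$ denotes constants that may depend on $y$ and the step sizes but not on $n$. By (8) and (13), $V_0$ is finite. Since $|J_n|\le1$ and $\omega_n\le1$, inequality (9) gives
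$$1+V_{n+1}\le(1+8k^2\gamma_n^2)(1+V_n)+\gamma_n\omega_n.$$
As $\sum\gamma_n^2<\infty$, it follows that $1+V_n\le C(1+\tau_n)$. Lemma 5.1(3), (8) and Lemma 5.3 then give
$$\omega_n\ge C^{-1}(1+\tau_n)^{-2d}.$$
If $\tau_n$ were bounded, $\omega_n$ would be bounded away from zero, which contradicts $\sum\gamma_n=\infty$. Hence $\tau_n\to\infty$.

Summing (9) now yields
$$\sum_{j<n}\gamma_j\omega_jJ_j\le mV_0+C\sum_{j<n}\gamma_j^2(1+\tau_j).$$
The right-hand side is $o(\tau_n)$ by dominated convergence. Therefore
$$\limsup_n\frac1{\tau_n}\sum_{j<n}\gamma_j\omega_j\,\mathbb E_j\langle g(\theta,x,X),x-y_\theta\rangle\le0. \tag{14}$$
By Remark 5.1 and $|g|\le1$, this extends to every feasible profile $y$.

Let $x^*$ be a weak accumulation point of the averages. It is feasible. By (14) and Lemma 5.4,
$$\int\langle h_\theta,x^*_\theta-y_\theta\rangle\le0\quad\text{for all feasible }y\text{ and all }h\in H(y).$$
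Apply this to $y^s=x^*+s(y-x^*)$, where $0<s<1$, and denote its aggregate by $Y^s$. For $h\in H(y^s)$ we obtain $\int\langle h_\theta,y_\theta-y_\theta^s\rangle\ge0$. Hence $\int f_\theta(y_\theta,Y^s)\ge\int f_\theta(y^s_\theta,Y^s)$. Letting $s\to0$ shows that $\operatorname{Gap}(x^*)=0$, so $x^*$ is a VWE.

If $\alpha>0$, take $h\in H(x^*)$ as in Definition 2.1. Mean profiles are feasible, so $\mathbb E_j\langle h_\theta,x-x^*_\theta\rangle\ge0$. Lemma 5.4 and (14), with $y=x^*$, give the last assertion.

(2) Take $y$, $h$ and $p$ from Lemma 5.5. Now $C$ depends only on $T,d,r,\nu$ and $\delta$. Subtract from $J_n$ the expectation of (12) at $\hat u=\hat x$. The term containing $p$ vanishes by (7), so
$$J_n=\mathbb E_n\langle g-h_\theta,x-y_\theta\rangle+\eta\,\mathbb E_n\langle\nabla b_\theta(\hat x)-\nabla b_\theta(\hat y_\theta),\hat x-\hat y_\theta\rangle\ge\eta V_n.$$
The inequality uses Lemma 5.4 and the convexity of $b_\theta$. Since $8k^2\gamma=\eta^3/(2m)$, inequality (9) implies
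$$V_{n+1}-\eta^2\le\Big(1-\frac{\gamma\eta\,\omega_n}{2m}\Big)(V_n-\eta^2). \tag{15}$$

By (13), (15) and Lemma 5.5, we have $V_n\le\max\{V_0,\eta^2\}\le C\log(1/\eta)$ for all $n$. Lemma 5.1(3) gives $\mathbb E_nR(\hat x)\le C\eta^{-1}\log(1/\eta)$. By Lemma 5.3,
$$\frac{\gamma\eta\,\omega_n}{2m}\ge C^{-1}\eta^{2d+4}\log^{-2d}(1/\eta).$$
So (15) yields $V_n\le2\eta^2$ for all $n$ in the stated range.

It remains to bound the gap. The distance $s=|x-y_\theta|$ is at most $1$, and by (B1) it is at most $\|\hat x-\hat y_\theta\|_{\hat x}$. Hence (B2) gives $D(\hat y_\theta,\hat x)\ge s-\log(1+s)\ge s^2/4$. Thus $\mathbb E_n|x-y_\theta|\le2\sqrt{V_n}\le3\eta$. By Assumption 2,
$$\operatorname{Gap}(\mu_n)\le\operatorname{Gap}(y)+3\,\mathbb E_n|x-y_\theta|\le(\nu+9)\eta. \qquad ∎$$

**Remark 5.2 (Games that are not monotone).** The proof of (14) does not use monotonicity. In every game that satisfies Assumptions 1–3, the dynamics of Theorem 5.1(1) has asymptotically no weighted regret against any fixed feasible deviation of the whole population.

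## 6 Conclusion

Under Assumptions 1–3, the VWE are exactly the feasible profiles that almost no group of $d+1$ players can improve. Groups of this size also suffice to approach them, in the senses of Theorems 4.1 and 5.1, while the constraint holds throughout. Smaller groups do not suffice in general. For potential and monotone games, this answers the question on evolutionary dynamics raised in [1].

Several questions remain.

Firstly, the lower bound of Theorem 4.1 concerns greedy rules, and we do not claim that the exponent $2d+4$ in Theorem 5.1 is optimal. Other rules might achieve an exponent that does not grow with $d$.

Secondly, for the unperturbed determinantal rule we prove convergence only in weighted time average. We do not know whether its current state converges in every strongly monotone game, or whether greedy meetings can cycle in such games.

Thirdly, our convergence results concern the mean dynamics. In a finite population divided into groups, condition (1) still guarantees feasibility, but the fluctuations around the mean dynamics remain to be estimated.
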